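\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\title{Efficiency of Minimum Bregman Divergence Estimators:\\ Cram\'er--Rao Type Bounds for I.I.D.\ Samples and Local Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Minimum Bregman Divergence Estimator (MBDE) has a sandwich covariance matrix $\Sigma$ that generally exceeds the Cram\'er--Rao bound. We show in what sense it is nevertheless efficient. Let an i.i.d.\ sample come from a density $g$ close to the model density $p_\theta$, and consider asymptotic bounds $A/n+2B(g,p_\theta)M$ on the mean squared error matrix, where $B$ is the Bregman divergence. We treat a class of generators that contains the density power divergences with $0<\alpha\le1$, and models satisfying an analogue of continuous differentiability in quadratic mean. Every estimator then obeys $A+\lambda M\succeq\Gamma_\lambda$ for all $\lambda>0$, where $\Gamma_\lambda$ is explicit and cannot be improved. Neither unbiasedness nor finite Fisher information is assumed. The least $M$ is the inverse of the metric induced by $B$, and for this $M$ one has $A\succeq\Sigma$. For bounded densities satisfying a Lipschitz condition on a compact parameter set, the MBDE attains both values, and every estimator that does so is asymptotically equivalent to it. We also determine the whole trade-off for squared Euclidean loss. For arbitrary generators and smooth positive models possessing an escort distribution, we prove a finite-sample version in which $M$ is replaced by the sensitivity to one observation. At every sample size, the least sensitivity is attained throughout the model exactly by sample means in generalized exponential families.
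\end{abstract}

\section{Introduction}

Let $\mu$ be a $\sigma$-finite measure on $\X$. All densities, and all integrals with no measure shown, refer to $\mu$. Let $\{p_\theta:\theta\in\Theta\}$ be a family of distinct probability densities, with $\Theta\subseteq\R^k$ open, and write $\dot p_\theta$ for the derivative in $\theta$.

Fix a generator $\varphi\in C^2(0,\infty)$ with $\varphi''>0$, and put $q=1/\varphi''$ and $q_\theta=q(p_\theta)$. The Bregman divergence is
\[
B(g,p)=\int\delta(g,p),\qquad
\delta(y,z)=\int_z^y\frac{y-t}{q(t)}\,dt=\varphi(y)-\varphi(z)-\varphi'(z)(y-z).
\]
The choice $q(t)=t$ gives the Kullback--Leibler divergence. The choice $q(t)=t^{1-\alpha}$ gives the density power, or BHHJ, divergence \cite{BHHJ}, which is used for robust estimation with $0<\alpha\le1$. The MBDE maximizes
\begin{equation}\label{eq:crit}
\ell_n(\theta)=\frac1n\sum_{i=1}^n\varphi'(p_\theta(X_i))-\int\delta(0,p_\theta).
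\end{equation}
For an i.i.d.\ sample from $p_\theta$, under regularity conditions, its asymptotic covariance matrix is the sandwich matrix \cite{BHHJ,Roy19}
\[
\Sigma=G^{-1}V_\theta\!\left[\frac{\dot p_\theta}{q_\theta}(X)\right]G^{-1},
\qquad\text{where}\quad G=G(\theta)=\int\frac{\dot p_\theta\dot p_\theta^\top}{q_\theta}.
\]
Here $V_\theta$ denotes covariance under $p_\theta$, and $G$ is the metric that Eguchi's construction \cite{Eguchi} assigns to $B$.

\begin{definition}[$\mathbb B^{(\varphi)}$-family \cite{DK}]
The model is a $\mathbb B^{(\varphi)}$-family with statistic $T:\X\to\R^k$ if
\[
\varphi'(p_\theta(x))=C(x)+Z(\theta)+\omega(\theta)^\top T(x)
\]
for all $\theta$ and all $x$ outside a null set, with $Z$ and $\omega$ continuously differentiable.
\end{definition}

Dhadumia and Kumar \cite{DK} sought an inequality that stands to the MBDE as the Cram\'er--Rao inequality stands to maximum likelihood. Let $N_\theta=\int q_\theta$, and let $V_{\varphi,\theta}$ denote covariance under the escort density $q_\theta/N_\theta$. They proved that a statistic $\hat r$ whose mean has Jacobian $J$ satisfies
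\begin{equation}\label{eq:DK}
N_\theta\,V_{\varphi,\theta}[\hat r]\succeq JG^{-1}J^\top .
\end{equation}
They also showed that equality characterizes the $\mathbb B^{(\varphi)}$-families and implies $V_\theta[\hat r]=J\Sigma J^\top$. Related bounds appear in \cite{Naudts,GK,Dh}.

A sample enters \eqref{eq:DK} as a single observation from its joint density. As noted in \cite{DK}, a product of $\mathbb B^{(\varphi)}$ densities is generally not of that form. Moreover, \eqref{eq:DK} does not make $\Sigma$ a lower bound for any risk. Thus the MBDE is left without an optimality property in the setting where it is used. \emph{Is there an efficiency bound for i.i.d.\ samples, valid for all estimators, in which $\Sigma$ is the least possible value and the MBDE is the estimator that attains it?}

We show that there is. A robust estimator should be judged both by its sampling error and by how fast its error grows as the true density leaves the model. The following definition records both.

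\begin{definition}[Risk constants]\label{def:rc}
An \emph{approach} to $\theta$ consists of parameters $\theta_n\to\theta$ and densities $g_n$ with $\beta_n\coloneqq B(g_n,p_{\theta_n})\to0$. Put $r_n^2=n^{-1}+\beta_n$, and let $X_1,\dots,X_n$ be i.i.d.\ from $g_n$. An estimator sequence $\hat\theta_n$ has \emph{risk constants} $(A,M)$ at $\theta$ if, for every approach,
\[
\E_{g_n}\big[(\hat\theta_n-\theta_n)(\hat\theta_n-\theta_n)^\top\big]\preceq\frac An+2\beta_nM+o(r_n^2)I_k .
\]
It has \emph{scalar risk constants} $(a,b)$ at $\theta$ if $\E_{g_n}|\hat\theta_n-\theta_n|^2\le a/n+2\beta_nb+o(r_n^2)$ for every approach.
\end{definition}

Our main results hold under conditions III and IV of Section~\ref{sec:all}. For the BHHJ divergence these say that $0<\alpha\le1$, that $\theta\mapsto p_\theta^{(1+\alpha)/2}$ is continuously differentiable in $L^2(\mu)$, and that $G$ is invertible and $\Sigma$ is finite. We construct matrices $\Gamma_\lambda$ such that every estimator satisfies
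\begin{equation}\label{eq:main}
A+\lambda M\succeq\Gamma_\lambda\quad(\lambda>0),
\qquad\text{where}\quad \Gamma_\lambda=\lambda G^{-1}+\Sigma+o(1)\quad(\lambda\to\infty).
\end{equation}
So the two matrices studied in \cite{DK} are the first two terms of a single bound. It follows that $M\succeq G^{-1}$, and that $M=G^{-1}$ forces $A\succeq\Sigma$. An estimator with both constants optimal must have the asymptotic linear expansion of the MBDE (Theorem~\ref{thm:lower}). Under an additional boundedness and Lipschitz condition, the MBDE does have these constants (Theorem~\ref{thm:mbde}). Without that condition, \eqref{eq:main} is still sharp for each $\lambda$, and we find the boundary of the attainable region for $(a,b)$ (Theorem~\ref{thm:front}). Theorem~\ref{thm:radius} gives consequences for the local minimax risk at a fixed radius.

The closest earlier results come from the theory of infinitesimal robustness \cite{Hampel,Rieder}. Donoho and Liu \cite{DL} showed that minimum distance functionals for Hilbertian distances are least sensitive to perturbations in the same distance. This is a population counterpart of $M\succeq G^{-1}$. Beran \cite{Beran} and Millar \cite{Millar} proved local minimax theorems for Hellinger and Cram\'er--von Mises neighbourhoods. For quadratic neighbourhoods, Bonhomme and Weidner \cite{BW} minimize mean squared error over asymptotically linear estimators, and Armstrong and Koles\'ar \cite{AK} obtain nearly optimal confidence intervals. Roy et al.\ \cite{Roy26} optimize variance under a breakdown constraint within a class of divergence estimators. The bound \eqref{eq:main} has exact constants over all estimators, including irregular ones. Its proof combines Donoho's method of hardest one-dimensional subproblems \cite{Donoho} with a Gaussian prior. Because Definition~\ref{def:rc} covers all radii at once, this prior can be used with no loss in the constant.

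The paper is arranged as follows. Section~\ref{sec:finite} constructs $\Gamma_\lambda$ and extends \eqref{eq:DK}, with its equality case, to i.i.d.\ samples of every size. Section~\ref{sec:all} proves \eqref{eq:main}. Section~\ref{sec:att} treats attainment, and Section~\ref{sec:sum} concludes. Two longer proofs and a calculation are placed in the Appendix.

\section{A Generalized Cram\'er--Rao Inequality for I.I.D.\ Samples}\label{sec:finite}

When $\theta$ is fixed we write $p,q,\dot p$ for $p_\theta,q_\theta,\dot p_\theta$. Suppose that $\dot p=0$ on $\{p=0\}$, where all quotients below are set to zero, and that $G$ is finite and positive definite. Let $\HH=L^2((p+q)\mu)$. For $\chi\in\HH^k$ put
\[
V(\chi)=V_\theta[\chi(X)],\qquad S(\chi)=\int\chi\chi^\top q,\qquad J(\chi)=\int\chi\dot p^\top .
\]
For $0<\lambda<\infty$ define
\begin{gather*}
w_\lambda=\frac{p}{p+\lambda q},\qquad \xi_\lambda=\int w_\lambda\dot p,\qquad \kappa_\lambda=\int(1-w_\lambda)p,\\
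\Gamma_\lambda=\left[\int\frac{\dot p\dot p^\top}{p+\lambda q}+\frac{\xi_\lambda\xi_\lambda^\top}{\kappa_\lambda}\right]^{-1},
\qquad
\psi_\lambda=\Gamma_\lambda\,\frac{\dot p+p\,\xi_\lambda/\kappa_\lambda}{p+\lambda q}.
\end{gather*}
By the Cauchy--Schwarz inequality these integrals converge, and $\psi_\lambda\in\HH^k$. Put also $\psi_\infty=G^{-1}\dot p/q$. Up to centring, this is the influence function of the MBDE. It satisfies $V(\psi_\infty)=\Sigma$ and $S(\psi_\infty)=G^{-1}$.

\begin{proposition}\label{prop:Gamma}
We have $J(\psi_\lambda)=I_k$ and
\begin{equation}\label{eq:key}
p\,(\psi_\lambda-\E_\theta\psi_\lambda)+\lambda q\,\psi_\lambda=\Gamma_\lambda\dot p .
\end{equation}
For $\chi\in\HH^k$ and $J=J(\chi)$,
\begin{align}
V(\chi)+\lambda S(\chi)&=J\Gamma_\lambda J^\top+V(\chi-J\psi_\lambda)+\lambda S(\chi-J\psi_\lambda),\label{eq:py1}\\
S(\chi)&=JG^{-1}J^\top+S(\chi-J\psi_\infty).\label{eq:py2}
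\end{align}
If $\Sigma$ is finite, then $V(\psi_\lambda)\preceq\Sigma$, and $\mathcal E_\lambda\coloneqq\Sigma+\lambda G^{-1}-\Gamma_\lambda$ satisfies
\begin{equation}\label{eq:E}
V(\psi_\infty-\psi_\lambda)\preceq\mathcal E_\lambda\longrightarrow0\qquad(\lambda\to\infty).
\end{equation}
\end{proposition}

\begin{proof}
Direct integration gives $J(\psi_\lambda)=I_k$ and $\E_\theta\psi_\lambda=\Gamma_\lambda\xi_\lambda/\kappa_\lambda$, and \eqref{eq:key} follows. Integrating $\chi$ against \eqref{eq:key} gives
\[
\operatorname{Cov}_\theta(\chi,\psi_\lambda)+\lambda\int\chi\psi_\lambda^\top q=J\Gamma_\lambda .
\]
In particular $V(\psi_\lambda)+\lambda S(\psi_\lambda)=\Gamma_\lambda$. Expanding the squares proves \eqref{eq:py1}. Likewise, $\int\chi\psi_\infty^\top q=JG^{-1}$ proves \eqref{eq:py2}.

Taking $\chi=\psi_\infty$ in \eqref{eq:py1} gives the inequality in \eqref{eq:E}. Taking $\chi=\psi_\lambda$ in \eqref{eq:py2} gives
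\[
V(\psi_\lambda)+\lambda S(\psi_\lambda-\psi_\infty)=\Gamma_\lambda-\lambda G^{-1}=\Sigma-\mathcal E_\lambda\preceq\Sigma .
\]
Hence $\psi_\lambda\to\psi_\infty$ in $L^2(q\mu)$, and so in $p$-probability. A variance is half the mean squared difference of two independent copies. Fatou's lemma therefore gives $\liminf c^\top V(\psi_\lambda)c\ge c^\top\Sigma c$ for every $c$, and so $\mathcal E_\lambda\to0$.
\end{proof}

\begin{remark}
By \eqref{eq:py1}, $\Gamma_\lambda$ is the least value of $V(\chi)+\lambda S(\chi)$ subject to $J(\chi)=I_k$. Suppose that the Fisher information is finite and $\int\dot p=0$. Since $\HH$ is dense in $L^2(p\mu)$, the matrix $\Gamma_\lambda$ then decreases to the usual Cram\'er--Rao bound as $\lambda\downarrow0$.
\end{remark}

In the rest of this section $\varphi$ is arbitrary, $X_1,\dots,X_n$ are i.i.d.\ from $p_\theta$, and $\hat r:\X^n\to\R^k$. We assume the following.
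\begin{enumerate}
\item[I.] $\Theta$ is connected. For each $x$, $p_\theta(x)$ is positive and continuously differentiable in $\theta$. For each $\theta$, $\int\dot p_\theta=0$, $N_\theta<\infty$, and $G$ is finite and positive definite.
\item[II.] $\hat r$ is square-integrable under $p_\theta^{\otimes n}$, and under each law obtained from it by replacing one factor with the escort. Its mean can be differentiated under the integral sign, with Jacobian $J=J(\theta)$.
\end{enumerate}
Let $V^{(i)}_{\varphi,\theta}[\hat r]$ be the covariance of $\hat r$ when its $i$th argument is drawn from the escort and the others are held fixed. Define the \emph{escort sensitivity}
\[
S_\theta[\hat r]=nN_\theta\sum_{i=1}^n\E_\theta\Big[V^{(i)}_{\varphi,\theta}[\hat r]\Big].
\]
For $n=1$ this is the left side of \eqref{eq:DK}. Other finite-sample notions of sensitivity are studied in \cite{GJS,IKMS}.

\begin{theorem}\label{thm:finite}
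Under conditions I and II, for all $n\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:finite}
nV_\theta[\hat r]+\lambda S_\theta[\hat r]\succeq J\Gamma_\lambda J^\top,
\qquad S_\theta[\hat r]\succeq JG^{-1}J^\top .
\end{equation}
If $W=\sup_xp_\theta(x)/q_\theta(x)$ is finite, then for every $c\in\R^k$,
\begin{equation}\label{eq:stab}
\sqrt{n\,c^\top V_\theta[\hat r]c}\ \ge\ \sqrt{c^\top J\Sigma J^\top c}-\sqrt{W\,c^\top\big(S_\theta[\hat r]-JG^{-1}J^\top\big)c}.
\end{equation}
\end{theorem}

\begin{proof}
Let $h_i(y)$ be $\E_\theta[\hat r\mid X_i=y]$ minus its escort mean, and let $\chi=\sum_ih_i\in\HH^k$. By II and $\int\dot p=0$, we have $J(\chi)=J$. Projecting $\hat r$ on sums of functions of one observation \cite[Ch.~11]{vdV} gives
\[
nV_\theta[\hat r]\succeq n\sum_iV(h_i)\succeq V(\chi).
\]
Jensen's inequality, applied to the observations other than the $i$th, gives
\begin{equation}\label{eq:jensen}
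S_\theta[\hat r]\succeq n\sum_iS(h_i)\succeq S(\chi).
\end{equation}
Now \eqref{eq:finite} follows from \eqref{eq:py1} and \eqref{eq:py2}. Also
\[
V(\chi-J\psi_\infty)\preceq W\,S(\chi-J\psi_\infty)\preceq W\big(S_\theta[\hat r]-JG^{-1}J^\top\big),
\]
so the triangle inequality for standard deviations gives \eqref{eq:stab}.
\end{proof}

Thus an estimator whose sensitivity is nearly minimal cannot have variance much below the sandwich value, at any sample size. Equality is governed by the law of one observation.

\begin{theorem}\label{thm:eq}
Assume I and II, fix $n\ge1$, and suppose that $J(\theta)$ is invertible for all $\theta$. Then $S_\theta[\hat r]=JG^{-1}J^\top$ for all $\theta$ if and only if the model is a $\mathbb B^{(\varphi)}$-family with some statistic $T$ and $\hat r=n^{-1}\sum_iT(X_i)$ almost everywhere. In that case $V_\theta[\hat r]=n^{-1}J\Sigma J^\top$.
\end{theorem}

\begin{proof}
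Suppose that equality holds at $\theta$. Then both steps of \eqref{eq:jensen} are equalities, and $\chi=J\psi_\infty$ by \eqref{eq:py2}. Equality in the first step says that $\hat r(x_1,\dots,x_n)-h_i(x_i)$ does not depend on $x_i$. Equality in the second says that $h_i=\chi/n$. Hence $\hat r-n^{-1}\sum_i\chi(x_i)$ is almost everywhere constant.

Using this at one parameter value, we get $\hat r=n^{-1}\sum_iT(x_i)$ for a fixed $T$. For an estimator of this form, equality at $\theta$ is equivalent to
\begin{equation}\label{eq:eqcond}
T(x)-\E_{\varphi,\theta}T=JG^{-1}\,\partial_\theta\varphi'(p_\theta(x))\quad\text{for almost every }x,
\end{equation}
where $\E_{\varphi,\theta}$ is the escort mean. This identity also gives the stated covariance.

By Fubini's theorem there is a set $\X_0$ of full measure such that, for each $x\in\X_0$, the identity \eqref{eq:eqcond} holds for almost every $\theta$. Since $\int T\dot p^\top=J$ is invertible, there are $y_0,\dots,y_k\in\X_0$ with $T(y_0),\dots,T(y_k)$ affinely independent. Let $a_j(x)$ be the barycentric coordinates of $T(x)$ with respect to these points. For $x\in\X_0$, the function
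\[
\theta\mapsto\varphi'(p_\theta(x))-\sum_ja_j(x)\varphi'(p_\theta(y_j))
\]
is $C^1$ and has zero gradient almost everywhere. It is therefore a constant $C(x)$. Each $a_j$ is affine in $T$, so this is a $\mathbb B^{(\varphi)}$ representation.

Conversely, consider a $\mathbb B^{(\varphi)}$-family, and let $R$ be the Jacobian of $\omega$. Since $\int\dot p=0$, we have $\dot p/q=R^\top(T-\E_{\varphi,\theta}T)$. Hence $G=R^\top J$, and \eqref{eq:eqcond} follows.
\end{proof}

\begin{example}
The Student location family with $\nu>2$ degrees of freedom is a $\mathbb B^{(\varphi)}$-family with $T(x)=x$, for $q(t)=t^{1-\alpha}$ and $\alpha=-2/(\nu+1)$. The mean of $n$ independent observations therefore has the least escort sensitivity for every $n$, with the same $\alpha$. The corresponding example in \cite{DK} uses dependent observations and an $\alpha$ that changes with $n$.
\end{example}

\section{The Case of Arbitrary Estimators}\label{sec:all}

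We now drop I and II. Nothing is assumed about the estimator, the support may depend on $\theta$, and $N_\theta$ may be infinite. We assume instead the following.
\begin{enumerate}
\item[III.] $q$ is nondecreasing, and $q(t)/t^\gamma$ is nonincreasing for some $\gamma\in[0,1)$.
\end{enumerate}
Put $q(0)=q(0+)$ and $\Phi(t)=\int_0^tq(u)^{-1/2}du$.
\begin{enumerate}
\item[IV.] The map $\theta\mapsto\Phi(p_\theta)$ is continuously differentiable from $\Theta$ to $L^2(\mu)$, with derivative $D_\theta$. With $\dot p_\theta\coloneqq\sqrt{q_\theta}\,D_\theta$, the matrix $G=\int D_\theta D_\theta^\top$ is positive definite and $\Sigma$ is finite.
\end{enumerate}
Since $\Phi\ge0$ and $\Theta$ is open, $D_\theta$ vanishes almost everywhere on $\{p_\theta=0\}$. So Proposition~\ref{prop:Gamma} applies. Finiteness of $\Sigma$ is automatic when $p_\theta$ is bounded.

For $0\le z<y$, condition III gives $1/q(y)\le1/q(t)\le(y/t)^\gamma/q(y)$ on $(z,y)$. Hence $\int_z^ydt/q(t)\le(y-z)/((1-\gamma)q(y))$. Together with the Cauchy--Schwarz inequality, this shows that for all $y\neq z$,
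\begin{equation}\label{eq:comp}
H\le(\Phi(y)-\Phi(z))^2\le\frac{H}{1-\gamma},\qquad
H\le2\delta(y,z)\le\frac{2H}{1-\gamma},\qquad
H\coloneqq\frac{(y-z)^2}{q(\max\{y,z\})}.
\end{equation}

\begin{lemma}\label{lem:div}
Assume III and IV.
\begin{enumerate}
\item[(i)] Along every approach to $\theta$, both $g_n$ and $p_{\theta_n}$ converge to $p$ in $L^1(\mu)$.
\item[(ii)] Let densities $g_n,h_n$ converge to $p$ in $L^1(\mu)$. Suppose that $(\Phi(h_n)-\Phi(g_n))/\varepsilon_n\to Z$ in $L^2(\mu)$, with $Z=0$ on $\{p=0\}$. Then $2B(g_n,h_n)/\varepsilon_n^2\to\int Z^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:comp} and IV, both $\Phi(g_n)$ and $\Phi(p_{\theta_n})$ tend to $\Phi(p)$ in $L^2(\mu)$. Passing to almost everywhere convergent subsequences and using Scheff\'e's lemma proves (i). The ratio $2\delta(y,z)/(\Phi(y)-\Phi(z))^2$ is bounded by \eqref{eq:comp}, and it tends to $1$ when $y$ and $z$ have a common positive limit. Dominated convergence along subsequences proves (ii).
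\end{proof}

Identity \eqref{eq:key} splits a movement along the model into two parts. The first is a change in the law of the data, and the second is misspecification. This tells us which approaches are hardest.

Fix nonzero $c_1,\dots,c_l\in\R^k$ and $\lambda_1,\dots,\lambda_l>0$. Put
\[
f_j=c_j^\top(\psi_{\lambda_j}-\E_\theta\psi_{\lambda_j}),\qquad
U=[\Gamma_{\lambda_1}c_1,\dots,\Gamma_{\lambda_l}c_l],\qquad
Q(s)=\int\Big(\sum_js_j\lambda_jc_j^\top\psi_{\lambda_j}\Big)^2q .
\]
Let $f=(f_1,\dots,f_l)^\top$, $F=V_\theta[f]$, $\Delta_n=n^{-1/2}\sum_if(X_i)$ and $Y_n=\sqrt n(\hat\theta_n-\theta)$.

\begin{lemma}\label{lem:limit}
Assume III and IV. Suppose that, under $p_\theta$ and along a subsequence, $(Y_n,\Delta_n)$ converges in law to $(Y,\Delta)$. For $s\in\R^l$, let $\mathsf E_s$ denote expectation under the law with density $\exp(s^\top\Delta-s^\top Fs/2)$ relative to the law of $(Y,\Delta)$. Then for each $s$ there is an approach to $\theta$ with $2n\beta_n\to Q(s)$ such that, for every matrix $C$ with $k$ columns,
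\[
\limsup_n\ n\,\E_{g_n}|C(\hat\theta_n-\theta_n)|^2\ \ge\ \mathsf E_s|C(Y-Us)|^2 .
\]
\end{lemma}

\begin{proof}
Let $f^{(n)}$ be $f\,1\{|f|\le n^{1/4}\}$ minus its mean under $p$. For large $n$ define
\[
g_n=p\,(1+s^\top f^{(n)}/\sqrt n),\qquad\theta_n=\theta+Us/\sqrt n .
\]
By \eqref{eq:key}, the function $pf/\sqrt q$ is square-integrable. So is $p/\sqrt q\le\Phi(p)$. Hence $pf^{(n)}/\sqrt q\to pf/\sqrt q$ in $L^2(\mu)$.

Condition III implies that $q(tu)/q(t)\to1$ as $u\to1$, uniformly in $t>0$. By the mean value theorem, $\sqrt n(\Phi(g_n)-\Phi(p))\to p\,s^\top f/\sqrt q$ in $L^2(\mu)$. Using IV and then \eqref{eq:key}, we get
\[
\sqrt n\big(\Phi(p_{\theta_n})-\Phi(g_n)\big)\longrightarrow
\frac{(Us)^\top\dot p-p\,s^\top f}{\sqrt q}=\sqrt q\sum_js_j\lambda_jc_j^\top\psi_{\lambda_j}.
\]
Lemma~\ref{lem:div} now gives $2n\beta_n\to Q(s)$.

The functions $f^{(n)}$ are centred, are uniformly $O(n^{1/4})$, and tend to $f$ in $L^2(p\mu)$. Expanding the logarithm, the log-likelihood ratio of $g_n^{\otimes n}$ to $p^{\otimes n}$ is $s^\top\Delta_n-s^\top Fs/2+o_P(1)$. By Le Cam's third lemma \cite[Th.~6.6]{vdV}, under $g_n$ the pair $(Y_n,\Delta_n)$ converges along the subsequence to the law defining $\mathsf E_s$. Since $\sqrt n(\hat\theta_n-\theta_n)=Y_n-Us$, the portmanteau lemma completes the proof.
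\end{proof}

The next theorem is our main lower bound. Its second part corresponds to H\'ajek's uniqueness theorem for classically efficient estimators \cite{Hajek}.

\begin{theorem}\label{thm:lower}
Assume III and IV, and let $\hat\theta_n$ be any estimator sequence.
\begin{enumerate}
\item[(i)] If it has risk constants $(A,M)$ at $\theta$, then $A+\lambda M\succeq\Gamma_\lambda$ for every $\lambda>0$. Consequently $M\succeq G^{-1}$, and $M=G^{-1}$ implies $A\succeq\Sigma$.
\item[(ii)] If it has risk constants $(\Sigma,G^{-1})$ at $\theta$, then under $p_\theta$,
\[
\sqrt n(\hat\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_\infty(X_i)-\E_\theta\psi_\infty\big)+o_P(1).
\]
If it has risk constants with $A+\lambda M=\Gamma_\lambda$ for some $\lambda>0$, the same expansion holds with $\psi_\lambda$.
\item[(iii)] If it has scalar risk constants $(a,b)$ at $\theta$, then
\begin{equation}\label{eq:astar}
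a\ \ge\ a^*(b)\coloneqq\sup\sum_{j=1}^k\big(e_j^\top\Gamma_{\lambda_j}e_j-b\lambda_j\big),
\end{equation}
where the supremum is over orthonormal bases $e_1,\dots,e_k$ of $\R^k$ and $\lambda_1,\dots,\lambda_k>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The constant approach $g_n=p_\theta$, $\theta_n=\theta$ shows that $Y_n$ is tight. So every subsequence has a further subsequence to which Lemma~\ref{lem:limit} applies. Put
\[
v_j=F_{jj},\qquad\sigma_j=c_j^\top S(\psi_{\lambda_j})c_j>0,\qquad
d_j=c_j^\top\Gamma_{\lambda_j}c_j=v_j+\lambda_j\sigma_j .
\]
In the limit experiment, give the $s_j$ independent priors $N(0,1/(\lambda_j\sigma_j))$, and write $\mathsf E$ for the resulting joint expectation.

Given $(Y,\Delta)$ and the other coordinates of $s$, the variable $s_j$ is normal with precision $v_j+\lambda_j\sigma_j=d_j$. Its coefficient in $c_j^\top Us$ is also $d_j$. Hence
\begin{equation}\label{eq:bayes}
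\mathsf E\big(c_j^\top(Y-Us)\big)^2\ge d_j\quad\text{for each }j,
\qquad\text{while}\qquad
\mathsf EQ(s)=\sum_j\frac{\lambda_j^2\sigma_j}{\lambda_j\sigma_j}=\sum_j\lambda_j .
\end{equation}

For (iii), take $l=k$ and $c_j=e_j$. Lemma~\ref{lem:limit} gives $\mathsf E_s|Y-Us|^2\le a+bQ(s)$ for every $s$. Averaging over $s$ and using \eqref{eq:bayes} proves \eqref{eq:astar}.

For (i), take $l=1$ and drop the index. The same argument gives
\begin{equation}\label{eq:one}
c^\top\Gamma_\lambda c=d\le\mathsf E(c^\top Y-d\,s)^2\le c^\top(A+\lambda M)c .
\end{equation}
The two consequences follow on letting $\lambda\to\infty$ and using \eqref{eq:E}.

For (ii), note that the posterior mean of $d\,s$ is $\Delta$. So the middle term of \eqref{eq:one} equals $d+\mathsf E(c^\top Y-\Delta)^2$. Put $x=v/(\lambda\sigma)$. The marginal law of $(Y,\Delta)$ has density $(1+x)^{-1/2}\exp(\Delta^2/(2d))\ge(1+x)^{-1/2}$ relative to its law at $s=0$. As this applies to every subsequential limit,
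\begin{equation}\label{eq:uniq}
\limsup_n\E_\theta\min\{1,(c^\top Y_n-\Delta_n)^2\}\le\sqrt{1+x}\ c^\top(A+\lambda M-\Gamma_\lambda)c .
\end{equation}
This proves the assertion for finite $\lambda$.

Now let $(A,M)=(\Sigma,G^{-1})$. The right side of \eqref{eq:uniq} is then $\sqrt{1+x}\,c^\top\mathcal E_\lambda c$. By Proposition~\ref{prop:Gamma},
\begin{equation}\label{eq:x}
x\le\frac{c^\top\Sigma c}{\lambda\,c^\top G^{-1}c}.
\end{equation}
By \eqref{eq:E}, replacing $\psi_\lambda$ with $\psi_\infty$ changes $\Delta_n$ by a centred variable of variance at most $c^\top\mathcal E_\lambda c$, for every $n$. Letting $\lambda\to\infty$ finishes the proof.
\end{proof}

\begin{remark}
The proof uses only approaches with $\theta_n-\theta=O(n^{-1/2})$ and $\beta_n=O(n^{-1})$. It uses III only to obtain $2n\beta_n\to Q(s)$. For a positive $C^1$ model on a finite sample space with $G$ invertible, this limit is Taylor's formula, so the theorem holds there for every generator.
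\end{remark}

\begin{remark}
The matrix $A$ bounds the excess of the risk over the misspecification term, along all approaches. It need not be the covariance at the model. An estimator that switches to maximum likelihood after a goodness-of-fit test can improve on $\Sigma$ at the model (compare \cite{Bickel}). Theorem~\ref{thm:lower}(ii) shows that it then exceeds the bound $\Sigma/n+2\beta_nG^{-1}$ along some approach.
\end{remark}

\section{Attainment of the Bounds}\label{sec:att}

Conditions III and IV remain in force. Call a bounded function $L\ge0$ an \emph{envelope} if $g\mapsto L^2q(g)$ maps the set of densities continuously into $L^1(\mu)$, for the $L^1$ distance.

Every bounded nonnegative $L\in L^2(\mu)$ is an envelope. Indeed, III makes $q$ uniformly continuous, so $|q(y)-q(z)|\le\eta+C_\eta|y-z|$ for each $\eta>0$. For the BHHJ divergence, H\"older's inequality shows that $L^2(\mu)$ may be replaced by $L^{2/\alpha}(\mu)$.

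Along an approach to $\theta$, the Cauchy--Schwarz inequality, \eqref{eq:comp} and Lemma~\ref{lem:div}(i) give
\begin{equation}\label{eq:pinsker}
\Big(\int h\,(g_n-p_{\theta_n})\Big)^2\le2\beta_n\int h^2\max\{q(g_n),q_{\theta_n}\}\le2\beta_n\Big(\int h^2q_\theta+o(1)\Big),
\end{equation}
uniformly over functions $h$ bounded in modulus by a given envelope.

Let $|\chi|$ be bounded by an envelope, and write $\bar\chi=n^{-1}\sum_i\chi(X_i)$. We say that $\hat\theta_n$ \emph{has kernel $\chi$ at $\theta$} if, along every approach,
\[
\E_{g_n}\big|\hat\theta_n-\theta_n-(\bar\chi-\E_{\theta_n}\chi)\big|^2=o(r_n^2).
\]
The covariance of $\bar\chi$ is $V(\chi)/n+o(1/n)$. Inequality \eqref{eq:pinsker} bounds the mean of $c^\top(\bar\chi-\E_{\theta_n}\chi)$, uniformly over unit vectors $c$. So such an estimator has
\begin{equation}\label{eq:kernel}
\text{risk constants }\big(V(\chi),S(\chi)\big)
\quad\text{and scalar risk constants }\big(\tr V(\chi),\|S(\chi)\|\big),
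\end{equation}
where $\|\cdot\|$ is the largest eigenvalue.

For the MBDE we need one more condition.
\begin{enumerate}
\item[V.] $\Theta_0\subset\Theta$ is compact, and the densities $p_t$, $t\in\Theta_0$, are uniformly bounded. For some envelope $L$, we have $|\varphi'(p_t)-\varphi'(p_{t'})|\le L|t-t'|$ for all $t,t'\in\Theta_0$.
\end{enumerate}
For $0<\lambda\le\infty$, let $\varphi_\lambda$ be a generator with $\varphi_\lambda''(t)=1/(q(t)+t/\lambda)$, so that $\varphi_\infty=\varphi$. Misspecification is always measured with $\varphi$.

\begin{theorem}\label{thm:mbde}
Assume III--V, and let $\theta$ be an interior point of $\Theta_0$. Any measurable maximizer of \eqref{eq:crit} over $\Theta_0$ has kernel $\psi_\infty$ at $\theta$. It therefore has the optimal risk constants $(\Sigma,G^{-1})$.

If $\lambda<\infty$ and $\xi_\lambda=0$ at $\theta$, as in a symmetric location family, then the MBDE over $\Theta_0$ with generator $\varphi_\lambda$ has kernel $\psi_\lambda$. It therefore has risk constants with $A+\lambda M=\Gamma_\lambda$.
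\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

The lower bounds remain sharp without condition V and without symmetry.

\begin{theorem}\label{thm:front}
Assume III and IV.
\begin{enumerate}
\item[(i)] Let $A(\cdot)$ and $M(\cdot)$ be continuous symmetric matrix functions on a compact set $K\subset\Theta$. Suppose that at each $\theta\in K$ some $\chi\in\HH^k$ satisfies
\begin{equation}\label{eq:feas}
J(\chi)=I_k,\qquad V(\chi)\prec A(\theta),\qquad S(\chi)\prec M(\theta).
\end{equation}
Then a single estimator sequence has, at every $\theta\in K$, a kernel satisfying \eqref{eq:feas}. In particular, given $\theta$ and $\lambda,\eta>0$, some estimator has risk constants $(V(\psi_\lambda)+\eta I_k,\,S(\psi_\lambda)+\eta I_k)$ at $\theta$.
\item[(ii)] Fix $\theta$. No estimator has scalar risk constants $(a,b)$ with $b<\|G^{-1}\|$. For every $b>\|G^{-1}\|$, the infimum of the attainable values of $a$ equals $a^*(b)$.
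\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix B. If $b<\|G^{-1}\|$, take $e_1$ to be a top eigenvector of $G^{-1}$ and let $\lambda_1\to\infty$ in \eqref{eq:astar}. This gives $a^*(b)=\infty$.

Let $b>\|G^{-1}\|$. Consider the convex problem of minimizing $\tr V(\chi)$ over the affine set $\{\chi\in\HH^k:J(\chi)=I_k\}$ subject to $S(\chi)\preceq bI_k$. The point $\psi_\infty$ is strictly feasible. By Lagrange duality \cite[Sec.~8.6]{Lue}, the value of the problem is
\[
\sup_{\Lambda\succeq0}\ \inf_{J(\chi)=I_k}\big\{\tr V(\chi)+\tr(\Lambda S(\chi))-b\tr\Lambda\big\}.
\]
Adding $\eta I_k$ to $\Lambda$ lowers the inner expression by at most $\eta bk$. So we may restrict attention to $\Lambda=\sum_j\lambda_je_je_j^\top$ with $(e_j)$ orthonormal and all $\lambda_j>0$.

The inner problem then separates into problems for the functions $e_j^\top\chi$. By \eqref{eq:py1}, the $j$th has minimum $e_j^\top\Gamma_{\lambda_j}e_j-b\lambda_j$, attained at $e_j^\top\psi_{\lambda_j}$. The value is therefore $a^*(b)$.

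Mixing a nearly optimal $\chi$ with a small proportion of $\psi_\infty$ makes the constraint strict. Part (i) and \eqref{eq:kernel} show that every $a>a^*(b)$ is attainable. Theorem~\ref{thm:lower}(iii) gives the converse.
\end{proof}

In robust statistics it is common to fix the radius of the neighbourhood in advance. Define the \emph{maximal risk at radius $\rho$} as the supremum of $\limsup_nn\,\E_{g_n}[\text{loss}]$ over approaches to $\theta$ with $\limsup_n2n\beta_n\le\rho$. Let $R_c(\rho)$ and $R(\rho)$ be its infima over all estimator sequences, for the losses $(c^\top(\hat\theta_n-\theta_n))^2$ and $|\hat\theta_n-\theta_n|^2$ respectively.

\begin{theorem}\label{thm:radius}
Assume III and IV.
\begin{enumerate}
\item[(i)] For every $c\neq0$, as $\rho\to\infty$,
\[
R_c(\rho)=c^\top\Gamma_\rho c+O(\rho^{-1})=\rho\,c^\top G^{-1}c+c^\top\Sigma c+o(1).
\]
Under the assumptions of Theorem~\ref{thm:mbde}, the maximal risk of the MBDE therefore exceeds $R_c(\rho)$ by $o(1)$.
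\item[(ii)] Let the model be a spherically symmetric location family on $\R^k$, with $\mu$ Lebesgue measure. Assume V, and let $\theta$ be interior to $\Theta_0$. For every $\rho>0$, the MBDE with generator $\varphi_{\rho/k}$ has maximal risk at most $\zeta_kR(\rho)$. Here
\[
\zeta_k=(2j_{k/2-1}/k)^2=1+O(k^{-2/3}),
\]
and $j_\nu$ is the first positive zero of the Bessel function of the first kind of order $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
An estimator with finite maximal risk has $Y_n$ tight, so Lemma~\ref{lem:limit} applies.

(i) Theorem~\ref{thm:front}(i) gives $R_c(\rho)\le c^\top\Gamma_\rho c$. For the reverse bound, use the notation of the proof of Theorem~\ref{thm:lower} with $l=1$ and $\lambda=\rho$. Let $s=\pm\tau$ with equal probabilities, where $\tau^2=1/(\rho\sigma)$. Then $Q(s)=\rho$. The posterior mean of $s$ is $\tau\tanh(\tau\Delta)$, and $\tau\Delta$ has law $N(\pm x,x)$. Since $d\,\tau^2=1+x$,
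\[
R_c(\rho)\ge d^2\tau^2\big(1-\mathsf E\tanh^2(\tau\Delta)\big)\ge d\,(1+x)(1-x-x^2)=d\,(1-2x^2-x^3).
\]
Here $d=c^\top\Gamma_\rho c=O(\rho)$, and $x=O(1/\rho)$ by \eqref{eq:x}. Now use \eqref{eq:E}.

(ii) Put $\lambda=\rho/k$. By symmetry $\xi_\lambda=0$, $V(\psi_\lambda)=vI_k$, $S(\psi_\lambda)=\sigma I_k$ and $\Gamma_\lambda=d\,I_k$. By Theorem~\ref{thm:mbde} and \eqref{eq:kernel}, the estimator has maximal risk at most $kv+\rho\sigma=kd$.

Apply Lemma~\ref{lem:limit} with the standard basis and all $\lambda_j=\lambda$. Then $Q(s)\le\rho$ on the ball $|s|^2\le k/(\lambda\sigma)$. Take as prior density the square of the normalized first Dirichlet eigenfunction of this ball. Its Fisher information in each coordinate is $\zeta_k\lambda\sigma$, and $\zeta_k\ge1$. The van Trees inequality \cite{GL} gives
\[
R(\rho)\ge\frac{kd^2}{v+\zeta_k\lambda\sigma}\ge\frac{kd}{\zeta_k}.\qedhere
\]
\end{proof}

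Part (ii) is an instance of the phenomenon found by Pinsker \cite{Pinsker}, that linear rules become minimax over high-dimensional balls. The limit in $n$ is taken first.

\begin{example}
Consider the family $N(\theta,1)$ and the BHHJ divergence with $0<\alpha\le1$. Conditions III--V hold on compact intervals, and
\[
G^{-1}=(2\pi)^{\alpha/2}(1+\alpha)^{3/2},\qquad\Sigma=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}}.
\]
These are the risk constants of the BHHJ estimator, and no estimator can lower one without raising the other. The bound for finite $\lambda$ is attained by the MBDE with generator $\varphi_\lambda$, whose estimating equation is
\[
\sum_{i=1}^n\frac{p_\theta(X_i)^\alpha}{p_\theta(X_i)^\alpha+\lambda}\,(X_i-\theta)=0 .
\]
\end{example}

\begin{example}\label{ex:tri}
The triangular family $p_\theta(x)=2\theta^{-2}(\theta-x)_+$, $x\ge0$, studied in \cite{Naudts,DK}, has infinite Fisher information. Conditions III--V hold for $\alpha=1$. At $\theta=1$, with $u=\frac12\log(1+2/\lambda)$,
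\[
\Gamma_\lambda=\frac{1-\lambda u}{4\,((1+\lambda)u-1)}=\frac34\lambda+\frac12+o(1)\qquad(\lambda\to\infty).
\]
The coefficients $3/4$ and $1/2$ are the escort bound and the sandwich variance computed in \cite{DK}. The infimum of the attainable values of $A$ is positive for every finite $M>3/4$, and it is asymptotic to $1/(2\log M)$ as $M\to\infty$. See Appendix C.
\end{example}

\section{Summary and Concluding Remarks}\label{sec:sum}

The matrices $\Gamma_\lambda$ connect the usual Cram\'er--Rao bound, the escort bound of \cite{DK} and the sandwich matrix. Under I and II they bound a combination of variance and escort sensitivity at every sample size. Sample means in $\mathbb B^{(\varphi)}$-families are exactly the estimators of least sensitivity throughout the model, so independent sampling is compatible with equality.

Under III and IV the same matrices give sharp risk bounds for all estimators in a locally misspecified model. The matrix $G^{-1}$ is the unavoidable cost of misspecification, and $\Sigma$ is the least sampling term compatible with that cost. With condition V, the MBDE attains both and is the only estimator that does, up to asymptotic equivalence.

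These statements concern small divergences. They do not address breakdown points, or contamination that is singular with respect to $\mu$. At a fixed radius and in a fixed dimension, Theorem~\ref{thm:radius} bounds the minimax risk but does not evaluate it.

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:mbde}}

We treat all $\lambda\in(0,\infty]$ together. Put $\tilde q(y)=q(y)+y/\lambda$, and let $\tilde B$ and $\ell_n$ be the divergence and criterion of $\varphi_\lambda$. Define
\[
m_t=\varphi_\lambda'(p_t),\qquad z=\frac{\dot p}{\tilde q(p)},\qquad\tilde G=\int z\dot p^\top .
\]
We show that the estimator has kernel $\tilde G^{-1}z$. This equals $\psi_\lambda$ in both cases of the theorem.

Fix an approach, and let $\nu_nh=\bar h-\E_{g_n}h$. From the definitions,
\begin{equation}\label{eq:dec}
\ell_n(t)-\ell_n(\theta_n)=\nu_n(m_t-m_{\theta_n})+\int(m_t-m_{\theta_n})(g_n-p_{\theta_n})-\tilde B(p_{\theta_n},p_t).
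\end{equation}
Since $\varphi_\lambda''\le\varphi''$, condition V gives $|m_t-m_{t'}|\le L|t-t'|$. Below, $C$ and $c$ are positive constants that do not depend on $n$.

\emph{Step 1: the rate.} On the bounded range of the model densities, $q\le\tilde q\le Cq$. The map $t\mapsto\Phi(p_t)$ is injective and $C^1$, with injective derivative. Compactness of $\Theta_0$ and \eqref{eq:comp} therefore give $\tilde B(p_{t'},p_t)\ge c|t-t'|^2$ on $\Theta_0$. By \eqref{eq:pinsker}, the middle term of \eqref{eq:dec} is at most $C\sqrt{\beta_n}\,|t-\theta_n|$.

By Hoeffding's inequality, the process $t\mapsto\sqrt n\,\nu_nm_t$ has sub-Gaussian increments for a constant multiple of the Euclidean distance. Chaining \cite[Cor.~2.2.5]{VW} gives
\[
\E_{g_n}Z_n(u)^4\le\frac{Cu^4}{n^2},\qquad
Z_n(u)\coloneqq\sup_{t\in\Theta_0,\ |t-\theta_n|\le u}|\nu_n(m_t-m_{\theta_n})| .
\]
The left side of \eqref{eq:dec} is nonnegative at $t=\hat\theta_n$. So, for $u\ge Cr_n$, the event $u/2<|\hat\theta_n-\theta_n|\le u$ implies $Z_n(u)\ge cu^2$. It thus has probability at most $C/(n^2u^4)$. Summing over dyadic $u$ shows that $|\hat\theta_n-\theta_n|>yr_n$ has probability at most $Cy^{-4}$. Hence $|\hat\theta_n-\theta_n|^2/r_n^2$ is uniformly integrable.

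\emph{Step 2: the local expansion.} Let $h_n\to0$ with $h_n/|h_n|\to e$. By IV,
\[
\big(\Phi(p_{\theta_n+h_n})-\Phi(p_{\theta_n})\big)/|h_n|\longrightarrow e^\top D_\theta\quad\text{in }L^2(\mu).
\]
The derivative of $\varphi_\lambda'$ with respect to $\Phi$ is $\sqrt q/\tilde q$. Hence, along subsequences, $(m_{\theta_n+h_n}-m_{\theta_n})/|h_n|\to e^\top z$ almost everywhere on $\{p>0\}$. The same holds on $\{p=0\}$ if $q(0)>0$, and otherwise that set is null for $(p+q)\mu$. In particular $|z|\le L$ almost everywhere.

Put $R_{n,h}=m_{\theta_n+h}-m_{\theta_n}-h^\top z$ and fix $y>0$. Dominated convergence gives
\[
\int R_{n,h}^2\,(p+q)=o(|h|^2)\quad\text{uniformly for }|h|\le yr_n .
\]
By \eqref{eq:pinsker}, $\int R_{n,h}(g_n-p_{\theta_n})=o(r_n^2)$ on the same range.

The functions $R_{n,h}/(yr_n)$ with $|h|\le yr_n$ are uniformly bounded. Their norms in $L^2(g_n\mu)$ tend to zero uniformly, by Lemma~\ref{lem:div}(i). Their covering numbers in the supremum norm are at most $(C/\varepsilon)^k$ for $0<\varepsilon\le1$. The bracketing maximal inequality \cite[Lemma~19.36]{vdV} gives $\sup_h|\nu_nR_{n,h}|=o_P(r_n/\sqrt n)$.

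The proof of Lemma~\ref{lem:div}(ii), with limiting ratio $q/\tilde q$ in place of $1$, gives $2\tilde B(p_{\theta_n},p_{\theta_n+h})=h^\top\tilde Gh+o(|h|^2)$. Put $W_n=\bar z-\E_{\theta_n}z$. Then \eqref{eq:dec} becomes
\[
\ell_n(\theta_n+h)-\ell_n(\theta_n)=h^\top W_n-\tfrac12h^\top\tilde Gh+o_P(r_n^2),
\]
uniformly for $|h|\le yr_n$.

\emph{Step 3: conclusion.} Since $z$ is bounded, \eqref{eq:pinsker} shows that $W_n/r_n$ has bounded fourth moments. As $\theta$ is interior to $\Theta_0$, we may compare the criterion at $h=\hat\theta_n-\theta_n$ and at $h=\tilde G^{-1}W_n$. This gives $\hat\theta_n-\theta_n=\tilde G^{-1}W_n+o_P(r_n)$. By uniform integrability, the remainder is $o(r_n)$ in mean square. \qed

\subsection*{B. Proof of Theorem~\ref{thm:front}(i)}

Bounded functions vanishing outside a set of finite measure are dense in $\HH$. So at each $\theta\in K$ we may take $\chi$ of this kind in \eqref{eq:feas}, restoring $J(\chi)=I_k$ by a linear map close to the identity. Then $|\chi|$ is an envelope.

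Write $V_t,S_t,J_t$ for the three functionals at the parameter $t$. The envelope property shows that $t\mapsto\chi\sqrt{q_t}$ is continuous in $L^2(\mu)$. Hence $V_t(\chi)$, $S_t(\chi)$ and $J_t(\chi)$ are continuous in $t$. By the mean value theorem, $p_t-p_{t'}$ equals $\Phi(p_t)-\Phi(p_{t'})$ times a factor between $\sqrt{q_t}$ and $\sqrt{q_{t'}}$. So $t\mapsto\E_t\chi$ is $C^1$, with Jacobian $J_t(\chi)$.

By the inverse function theorem and compactness, there are finitely many open sets $O_j$ covering $K$, functions $\chi_j$ as above, and compactly supported $C^1$ maps $\Psi_j$ with two properties:
\begin{itemize}
\item $\Psi_j(\E_t\chi_j)=t$ for $t\in O_j$;
\item $J_t(\chi_j)^{-1}\chi_j$ satisfies \eqref{eq:feas} at each $t\in O_j\cap K$.
\end{itemize}

Let $K'\subset\bigcup_jO_j$ be a compact neighbourhood of $K$. Two distinct points of the same $O_j$ are separated by the mean of $\chi_j$. The pairs in $K'\times K'$ lying in no common $O_j$ form a compact set that misses the diagonal. They are therefore separated by the means of finitely many indicators of sets of finite measure. Let $T$ list these indicators and all the $\chi_j$. Then $\eta(t)=\E_tT$ is continuous and injective on $K'$. Regard each $\Psi_j$ as a function of the corresponding coordinates of $T$.

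The complements of the compact sets $\eta(K'\setminus O_j)$ cover $\eta(K')$. Choose smooth compactly supported functions $\pi_j\ge0$ subordinate to this cover, with $\sum_j\pi_j=1$ near $\eta(K')$. Put $\Psi=\sum_j\pi_j\Psi_j$ and $\hat\theta_n=\Psi(\bar T)$.

For $t\in K'$ we have $\Psi(\eta(t))=t$. Since $\sum_jD\pi_j=0$ at $\eta(t)$, we also have $D\Psi=\sum_j\pi_jD\Psi_j$ there. Along an approach to $\theta\in K$, boundedness of $T$ and \eqref{eq:pinsker} give $\E_{g_n}|\bar T-\eta(\theta_n)|^4=O(r_n^4)$. As $D\Psi$ is bounded and uniformly continuous, $\hat\theta_n$ has kernel
\[
\sum_j\pi_j(\eta(\theta))\,J_\theta(\chi_j)^{-1}\chi_j .
\]
The conditions \eqref{eq:feas} are preserved by convex combinations, so this kernel satisfies them. The last assertion follows by taking $K=\{\theta\}$ and $\chi=\psi_\lambda$. \qed

\subsection*{C. Details of Example~\ref{ex:tri}}

Here $q\equiv1$ and $\Phi(t)=t$. For $\theta$ in a compact subinterval of $(0,\infty)$, the densities are bounded, have uniformly bounded supports, and are Lipschitz in $\theta$ uniformly in $x$. Their derivatives in $\theta$ are continuous except at $x=\theta$. This gives IV and V.

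At $\theta=1$, substitute $t=2(1-x)$, so that $p=t$, $\dot p=2-2t$ and $dx=dt/2$ on $0<t<2$. We have $\frac12\int_0^2dt/(t+\lambda)=u$. With $y=(1+\lambda)u-1$,
\[
\int\frac{\dot p^2}{p+\lambda}=4(1+\lambda)y,\qquad\xi_\lambda=-2\lambda y,\qquad\kappa_\lambda=\lambda(1-\lambda u).
\]
Since $(1+\lambda)(1-\lambda u)+\lambda y=1$, it follows that $\Gamma_\lambda^{-1}=4y/(1-\lambda u)$.

By Theorem~\ref{thm:front}(ii), for $M>3/4$ the infimum of the attainable $A$ is $\sup_\lambda(\Gamma_\lambda-\lambda M)$. As $\lambda\downarrow0$ we have $\Gamma_\lambda\sim1/(2\log(1/\lambda))$, so this supremum is positive. The choice $\lambda=1/(M\log^2M)$ shows that it is at least $(1-o(1))/(2\log M)$. On the other hand, $\Gamma_\lambda\le\frac12+\frac34\lambda$ by \eqref{eq:E}, so only $\lambda\le1/(2M-\frac32)$ can contribute. Since $\Gamma_\lambda$ is nondecreasing, this gives the matching upper bound.

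\end{document}
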